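# Power Envelope and Optimal Weights for High-dimensional Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far weighted sign tests for a high-dimensional location can be improved when the population is elliptical with a known scatter matrix. Suppose that $n,p\to\infty$ with $\limsup n/p<1$. We assume one inverse moment condition on the radial law, and no smoothness. We obtain the exact limiting maximin power, among all tests valid for every radial law, against local shifts of a given Mahalanobis length. It differs from the power of the inverse norm sign test by one term, the Fisher information of a Gaussian smoothing of the radial law. An explicit weight attains this envelope. Given the length of the shift, the weight can be learned from the data whenever the radial law is log-concave. The density-free weight $1/t$ is optimal for all radial laws obeying the moment condition if and only if $n^2/p\to0$. The envelope formula can fail as soon as $n\ge p$. We also find the exact envelope of sample-splitting tests that learn a projection of dimension $o(p)$, and show that one direction attains it.

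**Keywords** High-dimensional location test, power envelope, sample-splitting, smoothed Fisher information, weighted spatial sign

**MR(2010) Subject Classification** 62H15

## 1 Introduction

Spatial signs are a standard tool for testing a location when the number of variables exceeds the sample size. Suppose that
$$\mathbf X_i=\boldsymbol\mu+R_i\boldsymbol\Sigma^{1/2}\mathbf u_i,\qquad i=1,\dots,n,$$
where the $\mathbf u_i$ are uniform on the unit sphere of $\mathbb R^p$, the radii $R_i>0$ have law $F$, and all these variables are independent. We consider
$$H_0:\boldsymbol\mu=\mathbf 0\ \longleftrightarrow\ H_1:\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu=\delta^2. \tag{1.1}$$
Moment-based tests for large $p$ were developed in [1, 3], and sign-based tests in [16, 18].

Signs discard the lengths of the observations, and a radial weight $K$ restores some of this information. For fixed $p$, the efficient weight depends on the density ([10]). For large $p$, Feng, Liu and Ma [7] found that $K(t)=1/t$ is best within a class of weighted sign tests. Chen, Zou and Li [2] reached the same weight for projection tests, together with the optimality of a single oracle direction, which they estimated by sample-splitting. They pointed out that an optimal weight free of the density is special to high dimension. The weight $1/t$ was later used for max-type tests ([19]); see [6, Section 2.6.4] for a recent account.

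These results compare $1/t$ with other regular weights. They leave open how much an arbitrary test could gain, and how large $p$ must be for the density to become irrelevant. Exact bounds of this kind are known for normal data ([11]) and, among invariant tests, for Fisher–von Mises–Langevin alternatives on the sphere ([4]). Neither covers a general radial law.

In this paper we answer both questions when $\boldsymbol\Sigma$ is known, which is the setting of Theorem 2.1 in [2]. Under an inverse moment condition and $\limsup n/p<1$, the best power against local alternatives is
$$\Phi\Big(-z_\alpha+\frac{n}{\sqrt{2p}}\big\{p\delta^2E(R^{-2})+s^2I\big(F*N(0,s^2)\big)\big\}\Big)+o(1),\qquad s=\frac{\delta}{\sqrt p}.$$
Here $I$ is the Fisher information for location, $\Phi$ is the standard normal distribution function and $z_\alpha$ is its upper $\alpha$ quantile. The law $F$ may be discrete or singular, and may change with $p$. The inverse norm weight collects exactly the first term. A suitable weight collects both, so no test improves on the class of weighted sign tests in this range. This last statement is false for $n\ge p$.

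Several of our tools have precedents. Smoothed Fisher information appears in finite-sample location estimation ([9]), where the statistician adds the smoothing noise; here the shift itself supplies it. Given the norms, our problem is a single-index model, and we use conditional Hermite coefficients as in [5]. The power bound rests on the second moment method with conditioning ([12, 17]). The main work is to evaluate this moment sharply for all radial laws and all ratios $n/p$ bounded away from one from below.

Section 2 presents the envelope, the optimal weight and the role of the dimension. Section 3 extends the results to projection tests. Examples are given in Section 4 and remarks in Section 5. The Appendix contains the proofs.

## 2 Optimal Tests Based on Weighted Signs

Throughout, $\boldsymbol\Sigma$ is known and $\alpha\in(0,1)$ is fixed. Limits are taken as $p\to\infty$, and $n$, $F$ and $\delta>0$ may depend on $p$. Put $r_i=\|\boldsymbol\Sigma^{-1/2}\mathbf X_i\|$ and $\mathbf U_i=\boldsymbol\Sigma^{-1/2}\mathbf X_i/r_i$.

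### 2.1 Power Envelope and Optimal Weight Function

A test is *valid* if its level is at most $\alpha$ under $H_0$ for every radial law. The power envelope is
$$\beta^*=\sup_{\phi\ \mathrm{valid}}\ \inf_{\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu=\delta^2}E_{\boldsymbol\mu,F}(\phi).$$
The competing tests may be tailored to $F$ and $\delta$.

For a real measurable weight $K$, write $K_i=K(r_i)$ and
$$S_K=\frac{\sqrt p\sum_{i<j}K_iK_j\mathbf U_i^\top\mathbf U_j}{(\sum_{i<j}K_i^2K_j^2)^{1/2}}.$$
Under $H_0$ and given the norms, the $\mathbf U_i$ are independent and uniform. The $S_K$ test rejects when $S_K$ exceeds its conditional upper $\alpha$ quantile. If the denominator vanishes, it rejects with probability $\alpha$. Its level is exactly $\alpha$, even if $K$ is chosen after seeing the norms. By Lemma A.1, the quantile tends to $z_\alpha$ uniformly in the weights.

Let $s=\delta/\sqrt p$, let $\zeta\sim N(0,1)$ be independent of $R\sim F$, and let $f_s$ be the density of $R+s\zeta$. Define
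$$\psi(y)=E(\zeta\mid R+s\zeta=y)=-s\,f_s'(y)/f_s(y),$$
$$A=p\delta^2E(R^{-2}),\qquad J=E\psi^2(R+s\zeta)=s^2I(f_s),\qquad \mathcal I=A+J.$$
Let $\bar\psi$ be $\psi$ clipped to $[-\log p,\log p]$, and set
$$K^*(t)=\frac1t+\frac{1}{\sqrt p\,\delta}\,\bar\psi\Big(\sqrt{(t^2-\delta^2)_+}\Big). \tag{2.1}$$
We use the following assumptions.

**Assumption 1** $E(R^{-8})\le M\{E(R^{-2})\}^4<\infty$ for a constant $M$ and all large $p$.

**Assumption 2** $n\to\infty$ and $\limsup n/p<1$.

**Assumption 3** The alternative is local, that is, $n\mathcal I=O(\sqrt p)$.

Assumption 1 is a uniform version of the inverse moment assumption in [2]. It holds for the normal and multivariate $t$ distributions, and for the uniform distributions on a ball and on a sphere. It does not require a density.

**Theorem 2.1** *Under Assumptions 1–3,*
$$\beta^*=\Phi\big(-z_\alpha+n\mathcal I/\sqrt{2p}\big)+o(1), \tag{2.2}$$
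*and the $S_{K^*}$ test has power $\beta^*+o(1)$ at every alternative in* (1.1).

The two terms of $\mathcal I$ have a simple interpretation. Take $\boldsymbol\Sigma=\mathbf I_p$, $\boldsymbol\mu=\delta\boldsymbol\theta$ and $\xi=\sqrt p\,\boldsymbol\theta^\top\mathbf u$, which is nearly standard normal. Then
$$\sqrt p\,\boldsymbol\theta^\top\mathbf U\approx\sqrt p\,\delta/r+\xi,\qquad \sqrt{r^2-\delta^2}\approx R+s\xi .$$
The first relation produces $A$ and the weight $1/t$. The second shows that the norm also carries information about the noise $\xi$, and $J$ is the fraction of its variance that the norm explains.

### 2.2 Comparison with the Inverse Norm Weight

**Theorem 2.2** *Under Assumptions 1–2 and $nA=O(\sqrt p)$, the $S_K$ test with $K(t)=1/t$ has power*
$$\Phi\big(-z_\alpha+nA/\sqrt{2p}\big)+o(1).$$
*Under Assumption 2, it attains $\beta^*+o(1)$ for all sequences $(F,\delta)$ satisfying Assumptions 1 and 3 if and only if $n^2/p\to0$.*

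By Jensen's inequality $J\le1$, with equality when $F$ is degenerate. Thus no valid test can add more than $n/\sqrt{2p}$ to the normal shift achieved by $1/t$. For the pairs $(n,p)=(80,480)$, $(80,1440)$ and $(200,1440)$ used in [2], this quantity is $2.58$, $1.49$ and $3.73$.

Theorem 2.2 does not conflict with the optimization in [2]. That optimization is over positive weights obeying a Lipschitz-type condition, whereas $K^*$ may change sign and may vary on the small scale $s$.

### 2.3 Test with an Estimated Weight

The function $\psi$ can be estimated from the norms alone. Let $n_0=\lfloor n^{0.9}\rfloor$, and apply a density estimator to $\sqrt{(r_i^2-\delta^2)_+}$, $i\le n_0$, to obtain $\hat f$. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$.

Among the densities $G*N(0,s^2)$, with $G$ a law on the line, choose $\tilde f$ that minimizes $H(\cdot,\hat f)$ to within $1/n$. A countable dense family of $G$ suffices, so the choice can be made measurably. Define $\widehat K$ by (2.1) with $\tilde f$ in place of $f_s$, and compute $S_{\widehat K}$ from the other $n-n_0$ observations. This test is valid, and it uses $\delta$ but not $F$.

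**Theorem 2.3** *Let Assumptions 1–3 hold. Suppose that the density estimator, when applied to $n_0$ independent draws from $f_s$, has error $H^2=O_p(n^{-c})$ for some $c>1/2$. Then the $S_{\widehat K}$ test has power $\beta^*+o(1)$.*

The log-concave maximum likelihood estimator from $n_0$ observations satisfies $EH^2\le Cn_0^{-4/5}$ uniformly over log-concave densities on the line ([14]). Convolution preserves log-concavity. Hence the condition holds with $c=0.72$ whenever $F$ is log-concave or degenerate, and one test attains the envelope for all such laws satisfying the assumptions.

### 2.4 Sharpness of the Dimension Condition

**Theorem 2.4** *Let $n\ge p\to\infty$. There are finitely supported laws $F$ on $[1,2]$ and numbers $\delta>0$ such that $n\mathcal I\to0$ and $\beta^*=1$, while the power of the $S_K$ test tends to $\alpha$ uniformly in $K$.*

The constant one in Assumption 2 therefore cannot be raised, either for (2.2) or for the optimality of weighted signs. A related effect of exact discreteness, at sample sizes just above the dimension, is known in clustering ([20]).

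## 3 Extension to Projection Tests

Following [2], split the sample into $\mathcal U_1$ and $\mathcal U_2$, of sizes $n_1$ and $n_2$. A *$k$-dimensional projection test* chooses a $p\times k$ matrix $\mathbf D$ from $\mathcal U_1$. Its decision is any function of $\mathcal U_1$ and $\{(r_j,\mathbf D^\top\mathbf U_j):j>n_1\}$ whose conditional level given $\mathcal U_1$ is at most $\alpha$ under every null law. The projection, the weight and the final statistic are otherwise arbitrary. Let $\beta_k^*$ be the envelope over this class.

With $\widehat{\mathbf d}=\sum_{i\le n_1}K_i\mathbf U_i$, define
$$T_K=\frac{\sqrt p\sum_{j>n_1}K_j\widehat{\mathbf d}^\top\mathbf U_j}{\|\widehat{\mathbf d}\|(\sum_{j>n_1}K_j^2)^{1/2}}.$$
We reject for large $T_K$, calibrating it conditionally on $\mathcal U_1$ and the norms in the same way as $S_K$. For $K(t)=1/t$, $T_K^2$ is the statistic $\tilde Q_{\widehat{\mathbf d}}$ of [2] with known scatter.

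**Theorem 3.1** *Suppose that Assumptions 1–3 hold, $n_1/n\to\kappa\in(0,1)$ and $1\le k=o(p)$. Then*
$$\beta_k^*=\Phi\big(-z_\alpha+\sqrt{n_1n_2/p}\ \mathcal I\big)+o(1),$$
*and the $T_{K^*}$ test attains this power. With $K(t)=1/t$, the power of the $T_K$ test is given by the same formula with $A$ in place of $\mathcal I$.*

So one direction remains optimal among projections of dimension $o(p)$ when the direction must be learned. The best split is $\kappa=1/2$, and it multiplies the shift in (2.2) by $1/\sqrt2$. Kim and Ramdas [15] found this factor for their split test of a mean. Theorem 3.1 shows that no test in the present class avoids it.

## 4 Examples

### 4.1 Normal Scale Mixtures

Let $R=V\chi_p$ with $V$ independent of $\chi_p$. We have $I(\chi_p)=(2p-3)/(p-2)$ and $E(R^{-2})=E(V^{-2})/(p-2)$. Fisher information is convex and decreases under convolution, so
$$J\le s^2(2p-3)E(R^{-2})\le 2A/p.$$
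Under Assumptions 1–3, the weight $1/t$ is therefore optimal among all valid tests. This covers the elliptical families simulated in [2].

### 4.2 Uniform Distribution on a Sphere

Let $R=1$, so that $J=1$. If $n/\sqrt{2p}\to c\in(0,\infty)$ and $p\delta^2\to0$, then $\beta^*\to\Phi(-z_\alpha+c)$, however quickly $\delta$ decreases. The power of the inverse norm test tends to $\alpha$.

### 4.3 Uniform Distribution on a Ball

A gain is also possible for a bounded log-concave density. Let $\varphi=\Phi'$ and $c_0=\int\varphi^2/\Phi\approx0.90$.

**Proposition 4.1** *Let $F(t)=t^p$ on $[0,1]$. Suppose that Assumption 2 holds, $n^2/p\to\infty$ and $\delta=h/n$ with $h>0$ fixed. Then $\beta^*\to\Phi(-z_\alpha+c_0h/\sqrt2)$.*

By Theorem 2.2, the inverse norm test has limiting power $\alpha$ whenever $\delta=o(n^{-1/2}p^{-1/4})$. It thus misses the detection rate $1/n$ by the diverging factor $(n^2/p)^{1/4}$. The test of Section 2.3 attains both the rate and the constant.

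## 5 Concluding Remarks

With known scatter and under Assumption 1, the local problem has three ranges.

- If $n=o(\sqrt p)$, the weight $1/t$ cannot be improved.
- If $n$ is at least of order $\sqrt p$ and $\limsup n/p<1$, weighted signs remain optimal, but the best weight can depend on the radial law.
- If $n\ge p$, there are laws for which every $S_K$ test fails and a perfect test exists.

The upper bound in (2.2) also applies to tests that must estimate $\boldsymbol\Sigma$, but we do not claim that they can attain it. The term $J$ uses fine information in the norms, which an error in $\boldsymbol\Sigma$ may destroy. We have not treated the two-sample problem, adaptation to $\delta$, or the window $n<p$ with $n/p\to1$.

## Appendix

We take $\boldsymbol\Sigma=\mathbf I_p$ and $\boldsymbol\mu=\delta\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$. Constants $C$ do not depend on $p$ and may change from line to line.

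**Lemma A.1** *Let $\mathbf W_i$ be independent and uniform on the unit sphere of $\mathbb R^d$, let $\mathbf e$ be a unit vector, and let $b_i$ be real numbers. Whenever its denominator is positive, each of*
$$\frac{\sqrt d\sum_{i<j}b_ib_j\mathbf W_i^\top\mathbf W_j}{(\sum_{i<j}b_i^2b_j^2)^{1/2}},\qquad \frac{\sqrt d\sum_jb_j\mathbf e^\top\mathbf W_j}{(\sum_jb_j^2)^{1/2}}$$
*can be coupled to a standard normal variable with mean squared difference at most $8/d$. The law of the first is unchanged if one $\mathbf W_i$ is held fixed.*

*Proof* Write $\mathbf W_j=\mathbf G_j/\|\mathbf G_j\|$ with $\mathbf G_j$ standard normal. Put $\mathbf M_j=\sum_{i<j}b_i\mathbf W_i$, $B_j=\sum_{i<j}b_i^2$ and $\mathbf e_j=\mathbf M_j/\|\mathbf M_j\|$, with $\mathbf e_j=\mathbf e$ if $\mathbf M_j=\mathbf 0$. The variables $\mathbf e_j^\top\mathbf G_j$ are independent and standard normal. The first numerator differs from $\sum_jb_j\sqrt{B_j}\,\mathbf e_j^\top\mathbf G_j$ by the martingale
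$$\sum_jb_j(\mathbf e_j^\top\mathbf W_j)\big(\sqrt d\|\mathbf M_j\|-\sqrt{B_j}\|\mathbf G_j\|\big).$$
Since $E\|\mathbf M_j\|^2=B_j$ and $\operatorname{var}\|\mathbf M_j\|^2\le2B_j^2/d$, we have $E(\|\mathbf M_j\|-\sqrt{B_j})^2\le2B_j/d$. Likewise $E(\|\mathbf G_j\|-\sqrt d)^2\le2$. The martingale thus has variance at most $8\sum_j b_j^2B_j/d$. The second numerator is compared with $\sum_jb_j\mathbf e^\top\mathbf G_j$ in the same way. The last claim follows from rotation invariance. □

**Truncation.** In Lemmas A.2–A.4 we assume Assumptions 1–2 and $nA=O(\sqrt p)$. Put
$$\epsilon=\sqrt p/n,\quad \ell=\log p,\quad a=\sqrt p\,\delta/R,\quad \xi=\sqrt p\,\boldsymbol\theta^\top\mathbf u,\quad a_0^2=\sqrt p\,n^{-2/3}.$$
Then $\epsilon\ge p^{-1/2}$, $Ea^2=A=O(\epsilon)$ and $\Pr(a>a_0)\le MA^4/a_0^8\le Cn^{-4/3}$. The even moments of $\xi$ are at most those of $\zeta$, so $\Pr(|\xi|>\ell)\le2e^{-\ell^2/2}$.

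We condition each observation on $\{a\le a_0,\ |\xi|\le\ell\}$. This changes the law of the sample by $o(1)$ in total variation. Expectations under the alternative now refer to the conditioned law, under which $R$ and $\xi$ are still independent and $\xi$ is symmetric. The quantities $A$, $J$ and $\psi$ keep their original definitions.

We have
$$r^2=R^2\{1+(2a\xi+a^2)/p\},\qquad Z:=\sqrt p\,\boldsymbol\theta^\top\mathbf U=b+\eta, \tag{A.1}$$
where $b=\sqrt p\,\delta/r$ and $\eta=\xi R/r$. Uniformly, $r/R\to1$, $|\eta|\le2\ell$ and $Z^2=o(\sqrt p)$. Moreover,
$$\mathbf U=p^{-1/2}Z\boldsymbol\theta+(1-Z^2/p)^{1/2}\mathbf W, \tag{A.2}$$
with $\mathbf W$ uniform on the unit sphere of $\boldsymbol\theta^\perp$ and independent of $(r,Z)$.

Let $y=\sqrt{r^2-\delta^2}$ and $m=E(Z\mid r)$. Let $h_l$ be the orthonormal Hermite polynomials, and put $\lambda_l=E[\{E(h_l(Z)\mid r)\}^2]$. In particular $\lambda_1=Em^2$.

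**Lemma A.2**

(i) *$Eb^2=A\{1+o(1)\}$, $E(b\eta)=O(A/p)$ and $Eb^4\le CA^2$.*

(ii) *Under Assumption 3, $E\{m-b-\bar\psi(y)\}^2=o(\epsilon)$ and $\lambda_1=\mathcal I+o(\epsilon)$.*

(iii) *If in addition $n\ge p^{3/4}$, then $\lambda_l\to0$ for every fixed $l\ge1$.*

*Proof* (i) The first and third claims follow from Assumption 1 and $b=aR/r$. For the second,
$$b\eta=a\xi R^2/r^2=a\xi/(1+a^2/p)+O(a^2\xi^2/p),$$
and the leading term has mean zero.

(ii) Put $w=(y-R)/s$. By (A.1), $\xi=w+aw^2/(2p)$ and $|w|\le2\ell$. The density of $\xi$ is $\varphi\{1+O(\ell^4/p)\}$ on $[-\ell,\ell]$. Hence, given $R$, the density of $w$ on its support is $\varphi(w)\{1+O((1+a)\ell^4/p)\}$. We can therefore couple $(R,w)$ with $(R^\circ,\zeta)\sim F\otimes N(0,1)$ so that they differ with probability
$$\pi_p\le Cn^{-4/3}+C(1+\sqrt\epsilon)\ell^4/p. \tag{A.3}$$
Also, by (A.1), $E|\eta-w|\le C(\epsilon+\ell^2)\ell/p$. Both bounds remain $o(\epsilon)$ after multiplication by any fixed power of $\ell$. The same is true of $E\{|\zeta|^l;|\zeta|>\ell\}$ for fixed $l$ and, by Jensen's inequality, of the errors from clipping $\psi$.

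Write $Y=R^\circ+s\zeta$. Uniformly over functions $G$ with $|G|\le3\ell$, it follows that
$$E[G(y)\{\eta-\bar\psi(y)\}]=E[G(Y)\{\zeta-\psi(Y)\}]+o(\epsilon)=o(\epsilon).$$
Since $y$ and $r$ determine each other, we may take $G(y)=E(\eta\mid r)-\bar\psi(y)$. This gives the first claim. The coupling also gives $E\bar\psi^2(y)=J+o(\epsilon)$. Hence
$$\lambda_1=Eb^2+2E(b\eta)+E\{E(\eta\mid r)\}^2=A+J+o(\epsilon).$$

(iii) Now $\epsilon\le p^{-1/4}$, so $J\to0$. Rescale so that $s=1$, and write $f=f_s$. Put
$$g_l=(-1)^lf^{(l)}/f,\qquad\text{so that}\qquad g_l(Y)=\sqrt{l!}\,E\{h_l(\zeta)\mid Y\}.$$
By Jensen's inequality, every moment of $g_l(Y)$ has a bound that does not depend on $F$. Further,
$$(g_lf)'=-g_{l+1}f,\qquad g_l'=g_1g_l-g_{l+1}. \tag{A.4}$$
The function $g_lg_{l+1}f$ and its derivative are integrable. Integration by parts gives
$$Eg_{l+1}^2=E\{(g_1g_{l+1}-g_{l+2})g_l\}\le C_l(Eg_l^2)^{1/2}.$$
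Since $Eg_1^2=J\to0$, induction shows that $Eg_l^2\to0$ for all $l\ge1$.

Finally, take $G(y)=E\{h_l(Z)\mid y\}$, which is bounded by $C\ell^l$. We have $E|Z-w|=O(p^{-1/8})$, so the coupling yields
$$\lambda_l=E\{G(Y)h_l(\zeta)\}+o(1)\le\{\lambda_l+o(1)\}^{1/2}(Eg_l^2)^{1/2}+o(1).$$
Thus $\lambda_l\to0$. □

**Lemma A.3** *Suppose that $EK^2(r)>0$, $EK^4(r)=o(n\{EK^2(r)\}^2)$ and*
$$\mathcal I_K:=[E\{K(r)Z\}]^2/EK^2(r)=O(\epsilon).$$
*Under the alternative, $S_K-n\mathcal I_K/\sqrt{2p}\xrightarrow{d}N(0,1)$. If $n_1/n\to\kappa\in(0,1)$, then also $T_K-\sqrt{n_1n_2/p}\,\mathcal I_K\xrightarrow{d}N(0,1)$.*

*Proof* Normalize so that $EK^2=1$. Then $\sum K_i^2=n\{1+o_p(1)\}$ and $\sum K_i^4=o_p(n^2)$. Since $Z^2=o(\sqrt p)$,
$$\sum K_i^2Z_i^2=o_p(n\sqrt p),\qquad \sum K_iZ_i=nE(KZ)+o_p(n^{1/2}p^{1/4}),$$
and $nE(KZ)=O(n^{1/2}p^{1/4})$. Put $b_i=K_i(1-Z_i^2/p)^{1/2}$. By (A.2),
$$\sum_{i<j}K_iK_j\mathbf U_i^\top\mathbf U_j=\frac{n^2\mathcal I_K+o_p(n\sqrt p)}{2p}+\sum_{i<j}b_ib_j\mathbf W_i^\top\mathbf W_j .$$
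The denominator of $S_K$ is $n\{1+o_p(1)\}/\sqrt2$. Lemma A.1, applied given all $(r_i,Z_i)$, proves the first claim.

The same estimates hold within each subsample. They give $(\boldsymbol\theta^\top\widehat{\mathbf d})^2=o_p(n)$. The variance bound in Lemma A.1 shows that the part of $\widehat{\mathbf d}$ orthogonal to $\boldsymbol\theta$ has squared norm $n_1\{1+o_p(1)\}$. The components along $\boldsymbol\theta$ therefore contribute $\sqrt{n_1n_2/p}\,\mathcal I_K+o_p(1)$ to $T_K$. The orthogonal components contribute an asymptotically standard normal term, by Lemma A.1. □

Let $P$ be the law of the truncated sample when $\boldsymbol\theta$ is uniform on the sphere. Let $Q$ give the norms the same law as $P$ does, and make the directions independent, uniform and independent of the norms. Then $Q$ belongs to $H_0$.

**Lemma A.4** *Suppose that $n\mathcal I/\sqrt{2p}\to\sigma\in[0,\infty)$. There is a measure $P'\le P$ with total mass tending to one whose density $L=dP'/dQ$ satisfies $\limsup E_QL^2\le e^{\sigma^2}$.*

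*Proof* We have $nEZ^2\le Cp$ and $nEm^2=\sqrt{2p}\{\sigma+o(1)\}$, while $Z^2$ and $m^2$ are uniformly $o(\sqrt p)$. By Chebyshev's inequality, there are a constant $C_1$ and numbers $e_p\to0$ such that
$$\mathcal A=\Big\{\Big|\sum m_i^2/\sqrt{2p}-\sigma\Big|\le e_p\Big\},\qquad \mathcal B=\Big\{\sum Z_i^2\le C_1p\Big\}$$
have probabilities tending to one. Let $P'$ be the law of the sample restricted to $\mathcal A\cap\mathcal B$.

*Step 1: an expression for the second moment.* The inner product $\rho$ of two independent uniform unit vectors has density $c_p(1-\rho^2)^{(p-3)/2}$, where $c_p=\Gamma(p/2)/\{\sqrt\pi\,\Gamma((p-1)/2)\}$. Suppose that $\boldsymbol\theta^\top\boldsymbol\theta'=\rho$ and $\mathbf U$ is uniform. The joint density of $\sqrt p(\boldsymbol\theta^\top\mathbf U,\boldsymbol\theta'^\top\mathbf U)$, divided by the product of its marginals, is
$$q_\rho(z,z')=\frac{c_{p-1}}{c_p\sqrt{1-\rho^2}}\,\frac{(1-D/p)_+^{(p-4)/2}}{\{(1-z^2/p)(1-z'^2/p)\}^{(p-3)/2}},\qquad D=\frac{z^2+z'^2-2\rho zz'}{1-\rho^2}. \tag{A.5}$$
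Given the norms, let $(Z_i')$ be an independent copy of $(Z_i)$, and let $\mathcal B'$ be the corresponding event. With $\rho$ independent of these variables,
$$E_QL^2\le E\Big\{1_{\mathcal A\cap\mathcal B\cap\mathcal B'}\prod_{i=1}^nq_\rho(Z_i,Z_i')\Big\}. \tag{A.6}$$

To see this, fix the norms. Suppose first that the restricted law of $(Z_i)$ has a density $G$ relative to its null law. The likelihood ratio is then $E_{\boldsymbol\theta}G(\sqrt p\,\boldsymbol\theta^\top\mathbf U_1,\dots,\sqrt p\,\boldsymbol\theta^\top\mathbf U_n)$, and Fubini's theorem gives equality.

In general, mollify that law, which is supported in a compact subset of $(-\sqrt p,\sqrt p)^n$. On compact subsets the kernel $E_\rho\prod_iq_\rho(z_i,z_i')$ is bounded and continuous, because $(1-\rho^2)^{-n/2}$ is integrable for $n\le p-2$. The induced laws of the directions converge weakly, and the $L^2$ norm of a density is lower semicontinuous under weak convergence. This proves the existence of $L$ and (A.6).

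*Step 2: large overlaps.* Since $c_{p-1}\le c_p$, (A.5) gives $q_\rho(z,z')\le(1-\rho^2)^{-1/2}e^{z^2+z'^2}$ for $z^2,z'^2\le p/2$. The contribution of $|\rho|>\rho_1$ to (A.6) is thus at most
$$2c_p\,e^{2C_1p}(1-\rho_1^2)^{(p-n-3)/2}.$$
By Assumption 2, this tends to zero for some fixed $\rho_1<1$.

It remains to show that, uniformly in $|\rho|\le\rho_1$, the expectation in (A.6) given $\rho$ is at most
$$\exp\{\sigma\sqrt{2p}\,\rho+o(1)(1+p\rho^2)\}. \tag{A.7}$$
Indeed, the density of $\sqrt p\,\rho$ converges to $\varphi$ and is bounded by $Ce^{-x^2/4}$, so the mean of (A.7) tends to $e^{\sigma^2}$. By passing to subsequences, it suffices to consider the next two cases.

*Step 3: $n\le p^{3/4}$.* With $t=z/\sqrt p$ and $t'=z'/\sqrt p$,
$$1-\frac Dp=\frac{(1-t^2)(1-t'^2)-(\rho-tt')^2}{1-\rho^2}\le(1-t^2)(1-t'^2)\Big(1+\frac{2\rho tt'}{1-\rho^2}\Big).$$
Consequently
$$q_\rho(z,z')\le\{(1-\rho^2)(1-t^2)(1-t'^2)\}^{-1/2}e^{\tilde\rho zz'},\qquad\tilde\rho=\frac{(1-4/p)\rho}{1-\rho^2}.$$
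Given $r$, both $Z$ and $Z'$ lie within $4\ell$ of $m$, and $E(ZZ'\mid r)=m^2$. Hoeffding's lemma gives
$$\log E(e^{\tilde\rho ZZ'}\mid r)\le\tilde\rho m^2+C\rho^2\ell^2(m^2+\ell^2).$$
On $\mathcal A$ we have $\sum_i\ell^2(m_i^2+\ell^2)=o(p)$. Hence the product of the $n$ prefactors is at most $\exp\{Cn\rho^2+o(1)\}$. Since $\tilde\rho=\rho+O(\rho^2+1/p)$, summing over $i$ proves (A.7).

*Step 4: $n\ge p^{3/4}$.* Here $a_0\le1$, so $|Z|\le\{1+o(1)\}(1+|\xi|)\le2\ell$. Recall Mehler's formula,
$$M_\rho(z,z'):=(1-\rho^2)^{-1/2}e^{(z^2+z'^2-D)/2}=\sum_{l\ge0}\rho^lh_l(z)h_l(z').$$
Expand the logarithm of (A.5), using $\log(c_{p-1}/c_p)=-1/(2p)+O(p^{-2})$. For $|z|,|z'|\le2\ell$,
$$\log\frac{q_\rho}{M_\rho}=\frac1p\Big\{-\frac12+2D-\frac{D^2}4-\frac32(z^2+z'^2)+\frac{z^4+z'^4}4\Big\}+O(\ell^6/p^2).$$
Since $D=z^2+z'^2+O(|\rho|\ell^2)$, this gives
$$q_\rho=M_\rho\Big\{1-\frac{h_2(z)h_2(z')}p+O\Big(\frac{\ell^8(|\rho|+1/p)}p\Big)\Big\}. \tag{A.8}$$

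Fix $\rho_2\in(\rho_1,1)$. As $\rho_2/(1+\rho_2)<1/2$,
$$EM_{\rho_2}(Z,Z)=(1-\rho_2^2)^{-1/2}E\,e^{\rho_2Z^2/(1+\rho_2)}\le C.$$
Hence $\lambda_l\le Eh_l^2(Z)\le C\rho_2^{-l}$, and $E|M_\rho(Z,Z')-1|\le C|\rho|$. By Lemma A.2(iii) and dominated convergence,
$$EM_\rho(Z,Z')=\sum_l\lambda_l\rho^l=1+\lambda_1\rho+o(1)\rho^2.$$
Moreover $E\{M_\rho h_2(Z)h_2(Z')\}=\lambda_2+O(\ell^4|\rho|)$. Substituting in (A.8), and using $|\rho|/p\le p^{-1/2}(\rho^2+1/p)$, we find
$$Eq_\rho(Z,Z')=1+\lambda_1\rho+o(1)(\rho^2+1/p).$$
Drop the indicator in (A.6) and take the $n$th power. Since $n\le p$ and $n\lambda_1=\sqrt{2p}\{\sigma+o(1)\}$, (A.7) follows. □

*Proof of Theorem 2.1* We may assume that $n\mathcal I/\sqrt{2p}\to\sigma$. The minimum power of any test $\phi$ is at most $E_P\phi+o(1)$. For a rotation-invariant test, the power equals $E_P\phi+o(1)$ at every alternative. If $\sigma=0$, Lemma A.4 gives $E_Q(L-1)^2\to0$, which proves the theorem.

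Let $\sigma>0$ and put $v=\sqrt p\,\delta K^*(r)=b+\bar\psi(y)$. By Lemma A.2(ii), both $Ev^2$ and $E(vZ)=E(vm)$ equal $\mathcal I+o(\epsilon)$. As $v^2=o(\sqrt p)$ uniformly, Lemma A.3 applies. Thus $S=S_{K^*}$ converges to $N(\sigma,1)$ under $P$, which proves attainment. Under $Q$ it converges to $N(0,1)$ by Lemma A.1.

Let $g(x)=e^{\sigma x-\sigma^2/2}$ and $g_{(c)}=\min(g,c)$. Expanding the square and using these two limits with Lemma A.4,
$$\limsup E_Q\{L-g_{(c)}(S)\}^2\le Eg^2(\zeta)-2E(gg_{(c)})(\zeta)+Eg_{(c)}^2(\zeta)=:\Delta_c^2,$$
where $\Delta_c\to0$ as $c\to\infty$. Hence, uniformly over tests,
$$E_P\phi\le E_Q\{\phi\,g_{(c)}(S)\}+\Delta_c+o(1). \tag{A.9}$$
For $\lambda\ge0$ and $0\le\phi\le1$ we have
$$\phi x\le\lambda\phi+(x-\lambda)_+. \tag{A.10}$$
Take $\lambda=g(z_\alpha)$. For a valid test, the first term on the right of (A.9) is at most
$$\lambda\alpha+E\{g(\zeta)-\lambda\}_++o(1)=\Phi(-z_\alpha+\sigma)+o(1).$$
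Letting $c\to\infty$ completes the proof. □

*Proof of Theorem 2.2* By Lemma A.2(i), Lemma A.3 applies to $K(t)=1/t$ with $\mathcal I_K=A\{1+o(1)\}$. This gives the power. If $n^2/p\to0$, then $nJ/\sqrt p\to0$ because $J\le1$, and the envelope is attained. Otherwise $n^2/p$ has a subsequential limit in $(0,\infty]$. Section 4.2 gives a gap along this subsequence if the limit is finite, and Proposition 4.1 gives one if it is infinite. □

*Proof of Theorem 2.3* As before, we may assume $n\mathcal I/\sqrt{2p}\to\sigma>0$, and also $c\le1$. By (A.3), $n_0\pi_p\to0$. The pilot values can thus be coupled, with probability tending to one, to independent draws from $f_s$. Therefore
$$H(\tilde f,f_s)\le2H(\hat f,f_s)+1/n=O_p(n^{-c/2}).$$

Bounds on the score of a normal mixture in terms of Hellinger distance are familiar from empirical Bayes theory ([13]). The following simple one suffices. Rescale to $s=1$ and put $B=\sqrt{f_s}-\sqrt{\tilde f}$. By (A.4), the $l$th derivative of $\sqrt f$ is $\sqrt f$ times a fixed polynomial in $g_1,\dots,g_l$, for any normal location mixture $f$. Hence $\|B^{(l)}\|_2\le C_l$. Plancherel's identity and Hölder's inequality give $\|B'\|_2\le C_l\|B\|_2^{1-1/l}$.

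Let $\tilde\psi$ be the clipped score of $\tilde f$. The function $\bar\psi\sqrt{f_s}$ is $-2(\sqrt{f_s})'$ clipped at level $\ell\sqrt{f_s}$, and similarly for $\tilde f$. Clipping is 1-Lipschitz in both its argument and its level, so
$$|\tilde\psi-\bar\psi|\sqrt{f_s}\le2|B'|+2\ell|B|.$$
Choose $l$ with $c(1-1/l)>1/2$. Since $n\le p$,
$$\int(\tilde\psi-\bar\psi)^2f_s=O_p\big(n^{-c(1-1/l)}+\ell^2n^{-c}\big)=o_p(\epsilon).$$
By (A.3), the same holds when the integral is taken over the law of $y$. Given the pilot sample, $\sqrt p\,\delta\widehat K(r)$ is thus within $o_p(\epsilon)$ of $m$ in mean square, and its square is uniformly $o(\sqrt p)$. Lemma A.3, applied to the remaining observations, proves the theorem. □

*Proof of Theorem 2.4* Let $F$ have finite support. Reject if some unit vector $\boldsymbol\theta$ satisfies $\|\mathbf X_i-\delta\boldsymbol\theta\|\in\operatorname{supp}F$ for all $i\le p$. This test has power one.

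Under $H_0$, fix the norms and one of the finitely many assignments of support points. The conditions become $\boldsymbol\theta^\top\mathbf U_i=t_i$ for fixed numbers $t_i$. Almost surely the first $p-1$ equations define a line, which meets the unit sphere in at most two points. Each point satisfies the last equation with probability zero. The test therefore has size zero, and $\beta^*=1$.

Now fix $n$ and $p$. Let $F_0$ have density $2\sin^2(\pi t)$ on $[1,2]$, which has finite Fisher information. Choose $\delta<1/2$ so small that, under $F_0$, both $n\mathcal I$ and the total variation distance between the shifted and unshifted samples are below $1/p$. Let $F_N$ be the law of $R_N=\lceil NR\rceil/N$ with $R\sim F_0$. By dominated convergence, $\mathcal I(F_N)\to\mathcal I(F_0)$ as $N\to\infty$.

The conditional law of $r^2=R^2+\delta^2+2\delta R\,\boldsymbol\theta^\top\mathbf u$ is continuous in $R$ in total variation. We can thus couple the shifted samples built from $R$ and $R_N$ so that all their norms agree with probability tending to one. On this event, the values of $\boldsymbol\theta^\top\mathbf U=(r^2+\delta^2-R^2)/(2r\delta)$ differ by $O(1/N)$. Using the same $\mathbf W$ in (A.2) makes the directions uniformly close.

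By the Cauchy–Schwarz inequality, $S_K$ is Lipschitz in the directions, with a constant depending only on $n$ and $p$. For large $N$, the two versions of $S_K$ therefore differ by at most $1/p$ for all $K$, outside an event of probability $1/p$. Take $F=F_N$ with $N$ this large and $n\mathcal I\le2/p$. Lemma A.1 shows that the power is $\alpha+o(1)$ uniformly in $K$. □

*Proof of Theorem 3.1* Assume $n\mathcal I/\sqrt{2p}\to\sigma$. The case $\sigma=0$ follows from Lemma A.4, so let $\sigma>0$. The two power formulas follow from Lemma A.3, as in the proofs of Theorems 2.1 and 2.2. It remains to prove the upper bound.

Put $\tau=\sigma\sqrt{2\kappa(1-\kappa)}=\lim\sqrt{n_1n_2/p}\,\mathcal I$. Under $Q$, with $v_i$ as in the proof of Theorem 2.1,
$$\sigma S=\sum_{i<j}v_iv_j\mathbf U_i^\top\mathbf U_j+o_p(1).$$
The sums of $v_i^2/\sqrt{2p}$ over the two subsamples tend to $\kappa\sigma$ and $(1-\kappa)\sigma$, and $\max_iv_i^2=o(\sqrt p)$. Let $\mathbf d=\sum_{i\le n_1}v_i\mathbf U_i$, so that $\|\mathbf d\|^2/\sqrt{2p}\to\kappa\sigma$ in probability. Let $\boldsymbol\Pi$ project onto the columns of $\mathbf D$, and put $\boldsymbol\Pi^\perp=\mathbf I_p-\boldsymbol\Pi$ and $\gamma=\|\boldsymbol\Pi\mathbf d\|/\|\mathbf d\|$.

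The term $\sum_{n_1<i<j}v_iv_j\mathbf U_i^\top\boldsymbol\Pi\mathbf U_j$ has conditional mean zero and conditional variance $O_p(k/p)$. Hence $\sigma S=N_1+N_2+N_3+o_p(1)$, where
$$N_1=\sum_{i<j\le n_1}v_iv_j\mathbf U_i^\top\mathbf U_j,\qquad N_2=\sum_{j>n_1}v_j\mathbf d^\top\boldsymbol\Pi\mathbf U_j,$$
$$N_3=\sum_{j>n_1}v_j\mathbf d^\top\boldsymbol\Pi^\perp\mathbf U_j+\sum_{n_1<i<j}v_iv_j\mathbf U_i^\top\boldsymbol\Pi^\perp\mathbf U_j.$$
Let $\mathcal F$ be generated by $\mathcal U_1$, the norms and the $\boldsymbol\Pi\mathbf U_j$. Lemma A.1 gives three approximations in the bounded Lipschitz metric, the conditional ones holding in probability:

- $N_1$ is asymptotically $N(0,\kappa^2\sigma^2)$.
- Given $\mathcal U_1$, $N_2$ is asymptotically $N(0,\gamma^2\tau^2)$.
- Given $\mathcal F$, $N_3$ is asymptotically $N(0,(1-\gamma^2)\tau^2+(1-\kappa)^2\sigma^2)$.

For the last one, note that given $\mathcal F$ the directions of $\boldsymbol\Pi^\perp\mathbf U_j$ are independent and uniform in the range of $\boldsymbol\Pi^\perp$. Apply the lemma with coefficients $v_j\|\boldsymbol\Pi^\perp\mathbf U_j\|$ and one additional fixed vector with coefficient $\|\boldsymbol\Pi^\perp\mathbf d\|$. The variance is as stated because $\sum_{j>n_1}v_j^2\|\boldsymbol\Pi\mathbf U_j\|^2=o_p(\sqrt p)$.

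A projection test $\phi$ is $\mathcal F$-measurable, and $x\mapsto\min(c,e^x)$ is bounded and Lipschitz. Put $L_1=e^{N_1-\kappa^2\sigma^2/2}$. Integrating out $N_3$ gives
$$E_Q\{\phi\,g_{(c)}(S)\}\le E_Q\big\{\phi\min\big(c,L_1e^{N_2-\gamma^2\tau^2/2}\big)\big\}+o(1).$$
Now condition on $\mathcal U_1$ and apply (A.10) with $\lambda=L_1e^{\gamma\tau z_\alpha-\gamma^2\tau^2/2}$. Since $\gamma\le1$, the right side is at most
$$E_Q\min\{c,L_1\Phi(-z_\alpha+\tau)\}+o(1)\le\Phi(-z_\alpha+\tau)+o(1).$$
Combine this with (A.9) and let $c\to\infty$. □

*Proof of Proposition 4.1* Assumption 1 holds because $E(R^{-l})=p/(p-l)$. Also $nA/\sqrt p\to0$ and $ps=h\sqrt p/n\to0$. It suffices to show that $J=\{c_0+o(1)\}ps$.

Let $f(t)=pt^{p-1}$ on $(0,1)$, and let $\varphi_s$ be the $N(0,s^2)$ density. Then
$$f_s'=-p\varphi_s(\cdot-1)+(f'1_{(0,1)})*\varphi_s .$$
By the Cauchy–Schwarz inequality, the squared $L^2(1/f_s)$ norm of the second term is at most $\int_0^1f'^2/f=O(p^2)$. After multiplication by $s^2$, this is $o(ps)$. For the first term,
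$$s^2\int\frac{p^2\varphi_s^2(y-1)}{f_s(y)}\,dy=ps\int\frac{\varphi^2(x)}{G_p(x)}\,dx,\qquad G_p(x)=\int_0^{1/s}(1-st)^{p-1}\varphi(x+t)\,dt.$$
Here $G_p(x)\to\Phi(-x)$. Restricting the integral to $t\le1$ gives $G_p(x)\ge\frac12\varphi(x)e^{-|x|-1/2}$ for large $p$. Dominated convergence yields $J=\{c_0+o(1)\}ps$. Thus $n\mathcal I/\sqrt{2p}\to c_0h/\sqrt2$, and Theorem 2.1 applies. □
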